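\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\bm A}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\p}{{\bm p}}
\newcommand{\w}{{\bm w}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator*{\Argmin}{Arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Range}{Range}

\title{A short proof of the convergence rates of a\\ Dykstra-type projection algorithm}
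\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Pong introduced a Dykstra-type algorithm for projecting a point onto
$\bigcap_{i=1}^\ell A_i^{-1}C_i$. They proved that it converges at a linear or an explicit
sublinear rate when the closed convex sets $C_i$ are $C^{1,\alpha}$-cone reducible and two relative
interior conditions hold. We give a short, self-contained proof of their theorem that needs only the
inverse function theorem and textbook convex analysis. Testing the support function at one suitably
chosen point leads to a growth condition on every sublevel set of the dual objective, and the rates
then follow from a scalar recursion. For $\alpha<1$, the proof also improves all three exponents in
the theorem and shows that the dual iterates converge. An example shows that the two dual exponents
are optimal.
\end{abstract}

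\noindent\textbf{Key words.} Dykstra's projection algorithm, cone reducibility, growth condition,
Kurdyka-{\L}ojasiewicz inequality

\smallskip
\noindent\textbf{MSC codes.} 90C25, 90C30, 90C46

\section{Introduction}

Let $C_i\subseteq\R^{m_i}$ be closed convex sets and $A_i\in\R^{m_i\times n}$ be nonzero matrices,
$i=1,\ldots,\ell$, with $\bigcap_{i=1}^\ell A_i^{-1}C_i\ne\emptyset$. The projection of a point
$\bar v\in\R^n$ onto this intersection is the unique solution $x^*$ of
\begin{equation}\label{problem}
\min_{x\in\R^n}\ f(x):=\frac12\|x-\bar v\|^2\quad\text{s.t. } A_ix\in C_i,\ i=1,\ldots,\ell.
\end{equation}
If every $A_i$ is the identity, $x^*$ can be computed from projections onto the individual sets by
Dykstra's algorithm \cite{BD86}, which is block coordinate descent on the dual problem
\cite{GM89,Han88}. Its convergence is linear for polyhedral sets \cite{DH94,LT93}.

Wang and Pong \cite{WP24} extended the algorithm to general $A_i$ and obtained rates for a large class
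of nonpolyhedral sets, which they called $C^{1,\alpha}$-cone reducible. Their main result
\cite[Theorem~5.3]{WP24} states that, under two relative interior conditions, the convergence is linear
if $\alpha=1$ and of an explicit polynomial order if $\alpha\in(0,1)$. Their proof has three stages.
First, extending an argument of Yu, Li and Pong \cite{YLP22}, they pass from calmness of the normal
cone mapping, through metric subregularity, to a local Kurdyka-{\L}ojasiewicz (KL) inequality for the
dual objective $d$. Second, they make this inequality uniform near the possibly unbounded dual solution
set and show that the iterates reach that region. This uses the theory of asymptotically well-behaved
functions \cite{ACC93} and a uniformization lemma. Third, they convert the result into a Luo-Tseng
type error bound and adapt the analysis of Tseng and Yun \cite{TY09}.

Several recent works are related to the case $\alpha=1$. Park \cite{Park} identifies the sharp
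contraction factor of the dual objective for Dykstra's algorithm, and relates uniform contraction to
quadratic growth. For conic programs, Li et al.\ \cite{LHLGY26} derive growth from cone reducibility,
again through calmness of normal cones. Ding, Lu and Yang \cite{DLY26} derive it from a facial
inequality akin to our Lemma~\ref{lem:support}, which they verify for the standard cones one by one.
We are not aware of an earlier alternative proof of the theorem of Wang and Pong.

In this paper we prove that theorem in full, without using any result of \cite{WP24}. The
simplification has two sources.
\begin{itemize}
\item We work with tangent vectors at one point, and never compare normal cones at different points.
By the inverse function theorem, a tangent step $h$ ends within $O(\|h\|^{1+\alpha})$ of a
$C^{1,\alpha}$-cone reducible set. A single choice of $h$ then gives the growth of the support function
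(Lemma~\ref{lem:support}). Calmness, metric subregularity and the theorems that relate them to growth
are not needed.
\item This estimate holds on arbitrary bounded sets, and so yields a KL inequality on a whole sublevel
set of $d$ (Theorem~\ref{thm:growth}). The inequality therefore applies from the first iteration on.
There is nothing to uniformize, no separate proof of convergence, and no Luo-Tseng type error bound.
\end{itemize}
The shorter route also loses less. For $\alpha\in(0,1)$, each quantity below is $O(t^{-r})$ at
iteration $t$, with $r$ as listed. The last two of our exponents are optimal.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & \|x^t-x^*\| & d(\y^t)-\min d & \dist(\y^t,\Argmin d)\\ \hline
\text{\cite[Theorem~5.3]{WP24}} & \frac{\alpha^2}{2(1-\alpha)} & \frac{\alpha}{1-\alpha}
 & \frac{\alpha^2}{2(1-\alpha)}\\
\text{Theorem~\ref{thm:rate}} & \frac{1+\alpha}{2(1-\alpha)} & \frac{1+\alpha}{1-\alpha}
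 & \frac{\alpha}{1-\alpha}
\end{array}
\]

Many of the ingredients are known, although we prove them in the form needed. From \cite{WP24} we keep
the descent estimates, the splitting of the dual gap combined with a strictly complementary multiplier
(see also \cite{DL18,ZS17}), and the invariance of $d$ along a subspace (see also \cite{ACC93}).
Lemma~\ref{lem:support} combines Lyusternik's classical correction of tangent vectors with the
computation behind the duality of smoothness and uniform convexity \cite{AP95}. The passage from a KL
inequality to rates is standard \cite{AB09}. That it needs no boundedness of the iterates when the
inequality holds on a sublevel set is known from \cite{BNPS17}.

Section~\ref{sec2} lists the textbook facts that we use, and section~\ref{sec3} recalls the algorithm
and its descent properties. We prove the growth condition in section~\ref{sec4}. The rates and the
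example are in section~\ref{sec5}.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for Euclidean norms and the induced operator norms, $B(x,r)$ for the closed ball
with center $x$ and radius $r$, and $\partial$ for the convex subdifferential. The distance to the
empty set is $+\infty$. For a nonempty closed convex set $C$, we denote the relative interior by
$\ri C$, the projection by $\Proj_C$, and the support function by
$\sigma_C(y):=\sup_{z\in C}\langle y,z\rangle$. The normal cone at $z\in C$ is
\[
\N_C(z):=\{y:\ \sigma_C(y)=\langle y,z\rangle\},
\]
and $u-\Proj_C(u)\in\N_C(\Proj_C(u))$ for every $u$. The polar of a cone $N$ is
$N^\circ:=\{h:\langle y,h\rangle\le0\text{ for all }y\in N\}$.

Besides the inverse function theorem, we use the following facts from \cite{Roc70}.
\begin{enumerate}[{(F}1)]
\item The cone $\N_C(z)^\circ$ is the closure of $\R_+(C-z)$. If $N$ is a closed convex cone and
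$h=y-\Proj_N(y)$, then $h\in N^\circ$ and $\langle y,h\rangle=\|h\|^2$ (Sections~14 and~31).
\item For convex sets, taking relative interiors commutes with Cartesian products and with linear
images (Section~6, in particular Theorem~6.6).
\item If $M$ is a matrix whose range meets $\ri C$, then $\N_{M^{-1}C}(x)=M^T\N_C(Mx)$ for all
$x\in M^{-1}C$ (Theorem~23.9).
\end{enumerate}

\section{The Dykstra-type projection algorithm}\label{sec3}

Put $m:=\sum_i m_i$, $\A^T:=[A_1^T\ \cdots\ A_\ell^T]$ and $D:=C_1\times\cdots\times C_\ell$, and write
vectors in $\R^m$ as $\y=(y_1,\ldots,y_\ell)$. The dual objective of \eqref{problem} is the closed
convex function
\begin{align}
d(\y)&:=\frac12\|\bar v-\A^T\y\|^2-\frac12\|\bar v\|^2+\sigma_D(\y)\label{dual}\\
&\phantom{:}=\sup_{x\in\R^n,\ \z\in D}\big\{\langle\y,\z-\A x\rangle-f(x)\big\},\label{dual-sup}
\end{align}
and we set $d^*:=\inf d$. If $x=\bar v-\A^T\y$ and $\y\in\N_D(\z)$, then the supremum is attained at
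$(x,\z)$, and hence $\z-\A x\in\partial d(\y)$.

The following is \cite[Algorithm~3.1]{WP24}, with a name given to the projected points.

\begin{algorithm}\label{alg}
Let $\gamma_i:=\|A_i\|^2$, $\y^0:=\bm0$ and $x^0:=\bar v$. For $t=0,1,\ldots$, set $x_0^{t+1}:=x^t$,
compute for $i=1,\ldots,\ell$
\begin{align*}
z_i^{t+1}&:=\Proj_{C_i}(\gamma_iy_i^t+A_ix_{i-1}^{t+1}),\\
y_i^{t+1}&:=y_i^t+\gamma_i^{-1}(A_ix_{i-1}^{t+1}-z_i^{t+1}),\\
x_i^{t+1}&:=x_{i-1}^{t+1}-A_i^T(y_i^{t+1}-y_i^t),
\end{align*}
and set $x^{t+1}:=x_\ell^{t+1}$.
\end{algorithm}

By the last update and induction, $x^t=\bar v-\A^T\y^t$ for all $t$. We need two more properties of
the iterates, both standard for block coordinate descent; compare \cite[Proposition~3.2]{WP24}.

\begin{proposition}\label{prop:descent}
There exist $a,b>0$ such that, for all $t\ge0$,
\begin{align}
a\|\y^{t+1}-\y^t\|^2&\le d(\y^t)-d(\y^{t+1}),\label{descent}\\
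\dist(\bm0,\partial d(\y^{t+1}))&\le b\|\y^{t+1}-\y^t\|.\label{subgrad}
\end{align}
\end{proposition}

\begin{proof}
Fix $t$, drop the superscript $t+1$ from $x_i$ and $z_i$, and let $u_i:=y_i^{t+1}-y_i^t$. Then
$z_i=A_ix_{i-1}-\gamma_iu_i$ and $x_i=x_{i-1}-A_i^Tu_i$. Since $\gamma_iy_i^{t+1}$ is the residual of
the projection defining $z_i$, we have $y_i^{t+1}\in\N_{C_i}(z_i)$. Thus $d$ is finite at all iterates,
and $\sigma_{C_i}(y_i^{t+1})-\sigma_{C_i}(y_i^t)\le\langle u_i,z_i\rangle$. It follows that
\begin{align*}
\tfrac12\|x_i\|^2-\tfrac12\|x_{i-1}\|^2+\sigma_{C_i}(y_i^{t+1})-\sigma_{C_i}(y_i^t)
&\le\tfrac12\|A_i^Tu_i\|^2+\langle u_i,z_i-A_ix_{i-1}\rangle\\
&\le-\tfrac{\gamma_i}2\|u_i\|^2.
\end{align*}
Summing over $i$ gives \eqref{descent} with $a=\frac12\min_i\gamma_i$. Next,
$\z-\A x_\ell\in\partial d(\y^{t+1})$ by the observation after \eqref{dual-sup}. The $i$th block of
this vector is $A_i\sum_{j\ge i}A_j^Tu_j-\gamma_iu_i$, a fixed linear function of $\y^{t+1}-\y^t$. This
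gives \eqref{subgrad}.
\end{proof}

\section{Growth conditions and $C^{1,\alpha}$-cone reducible sets}\label{sec4}

From now on, $\alpha\in(0,1]$ and $\theta:=\frac1{1+\alpha}\in[\frac12,1)$.

\subsection{Growth of the support function}

\begin{definition}[{\cite[Definition~4.1]{WP24}}]\label{def:reducible}
A closed set $C$ is $C^{1,\alpha}$-cone reducible at $\hat z\in C$ if
\[
C\cap B(\hat z,\rho)=\{z\in B(\hat z,\rho):\ \Xi(z)\in K\}
\]
for some $\rho>0$, some closed convex pointed cone $K$ in a Euclidean space, and some map $\Xi$ with
the following properties: $\Xi(\hat z)=0$, the derivative $\Xi'$ exists and is $\alpha$-H\"older
continuous on $B(\hat z,\rho)$, and $\Xi'(\hat z)$ is surjective.
\end{definition}

The nonnegative function $\sigma_C(y)-\langle y,\hat z\rangle$ vanishes exactly on $\N_C(\hat z)$. The
next lemma says how fast it grows away from that cone. It is the only place where cone reducibility is
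used.

\begin{lemma}\label{lem:support}
Let the closed convex set $C$ be $C^{1,\alpha}$-cone reducible at $\hat z$, and let $N:=\N_C(\hat z)$.
For every $R>0$ there exists $\kappa>0$ such that
\[
\dist(y,N)\le\kappa\,\big(\sigma_C(y)-\langle y,\hat z\rangle\big)^{1-\theta}
\quad\text{whenever }\|y\|\le R.
\]
\end{lemma}

\begin{proof}
Translate $C$ so that $\hat z=0$, and let $J:=\Xi'(0)$. If $u\in C$, then $\tau u\in C$ for
$\tau\in[0,1]$, so $Ju=\lim_{\tau\downarrow0}\Xi(\tau u)/\tau\in K$. By (F1), it follows that
$JN^\circ\subseteq K$.

Let $J^\dagger$ be a linear right inverse of $J$, and define $\Phi(z):=z+J^\dagger(\Xi(z)-Jz)$. Then
$J\Phi(z)=\Xi(z)$, $\Phi(0)=0$ and $\Phi'(0)=I$. The H\"older continuity of $\Xi'$ gives
$\|\Phi(z)-z\|=O(\|z\|^{1+\alpha})$ as $z\to0$. By the inverse function theorem, $\Phi$ has a Lipschitz
inverse near $0$. Hence there are $\epsilon,L>0$ such that every $h\in B(0,\epsilon)$ equals $\Phi(z)$
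for some $z\in B(0,\rho)$ with $\|z-h\|\le L\|h\|^{1+\alpha}$. If also $h\in N^\circ$, then
$\Xi(z)=Jh\in K$, so $z\in C$. Therefore, for $\|y\|\le R$,
\begin{equation}\label{test}
\sigma_C(y)\ge\langle y,h\rangle-RL\|h\|^{1+\alpha}\quad\text{for all }h\in N^\circ\cap B(0,\epsilon).
\end{equation}

Fix $\mu>0$ with $\mu R^{1/\alpha}\le\epsilon$ and $RL\mu^\alpha\le\frac12$. Let
$\delta:=\dist(y,N)\le R$; we may assume that $\delta>0$. Take
$h:=\mu\delta^{1/\alpha-1}(y-\Proj_N(y))$. Then $\|h\|=\mu\delta^{1/\alpha}\le\epsilon$, and (F1) gives
$h\in N^\circ$ and $\langle y,h\rangle=\mu\delta^{1+1/\alpha}$. So \eqref{test} yields
$\sigma_C(y)\ge\frac\mu2\delta^{1+1/\alpha}$. This is the claim, because
$1+\frac1\alpha=\frac1{1-\theta}$.
\end{proof}

\subsection{Growth of the dual objective}

\begin{assumption}\label{assumption}
The following conditions hold for \eqref{problem}.
\begin{enumerate}[{\rm (i)}]
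\item Each $C_i$ is $C^{1,\alpha}$-cone reducible at $A_ix^*$.
\item $\bigcap_{i=1}^\ell A_i^{-1}\ri C_i\ne\emptyset$.
\item $\bar v-x^*\in\ri\N_{\A^{-1}D}(x^*)$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~4.1]{WP24}, except that reducibility is required there at every point of
$C_i$. Taking the product of the maps and of the cones in Definition~\ref{def:reducible}, we see from
(i) that $D$ is $C^{1,\alpha}$-cone reducible at $\A x^*$. By (F2), condition (ii) says that
$\Range(\A)$ meets $\ri D$.

The next theorem contains \cite[Theorem~4.7]{WP24}, where \eqref{growth} and \eqref{KL} are proved for
small $\eta$ and for $\y$ close to $\Argmin d$.

\begin{theorem}[Growth and KL inequality on sublevel sets]\label{thm:growth}
Suppose that Assumption~\ref{assumption} holds. Then $\Argmin d\ne\emptyset$ and
\begin{equation}\label{primal}
\tfrac12\|\bar v-\A^T\y-x^*\|^2\le d(\y)-d^*\quad\text{for all }\y.
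\end{equation}
Moreover, for every $\eta>0$ there exists $c>0$ such that, whenever $d(\y)\le d^*+\eta$,
\begin{align}
\dist(\y,\Argmin d)&\le c\,(d(\y)-d^*)^{1-\theta},\label{growth}\\
(d(\y)-d^*)^\theta&\le c\,\dist(\bm0,\partial d(\y)).\label{KL}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the dual gap.} Let $N:=\N_D(\A x^*)$. By Assumption~\ref{assumption}(ii)--(iii), (F3)
and (F2), we have $\bar v-x^*\in\ri(\A^TN)=\A^T\ri N$. Choose $\hat\y\in\ri N$ with
$\bar v=x^*+\A^T\hat\y$. Substituting this into \eqref{dual} gives
\begin{equation}\label{gap}
d(\y)+\tfrac12\|\A^T\hat\y\|^2
=\tfrac12\|\A^T(\y-\hat\y)\|^2+\big[\sigma_D(\y)-\langle\y,\A x^*\rangle\big].
\end{equation}
Both terms on the right are nonnegative and vanish at $\hat\y$. So the left side is $d(\y)-d^*$,
inequality \eqref{primal} holds, and
\begin{equation}\label{solutions}
\Argmin d=\{\y\in N:\ \A^T\y=\A^T\hat\y\}.
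\end{equation}

\emph{Step 2: reduction to a bounded set.} By Assumption~\ref{assumption}(ii) and (F2), the origin lies
in $\ri(D-\Range(\A))$. Hence $E:=\R_+(D-\Range(\A))$ is a subspace. By \eqref{dual-sup}, $d$ is
invariant under translations by $E^\perp$, and so are both sides of \eqref{growth}. It thus suffices to
prove \eqref{growth} on
\[
\Omega:=\{\y\in E:\ d(\y)\le d^*+\eta\}.
\]
By \eqref{dual-sup} again, $\langle\y,\z-\A x\rangle\le d^*+\eta+f(x)$ for all $\y\in\Omega$, $\z\in D$
and $x\in\R^n$. So every linear functional on $E$ is bounded above on $\Omega$, which means that
$\Omega$ is bounded.

\emph{Step 3: a nearby dual solution.} Let $V:=\operatorname{span}N$, and choose $r>0$ with
$\hat\y+(V\cap B(\bm0,r))\subseteq N$. Take $\y\in\Omega$ and put $\p:=\Proj_N(\y)$; the constants
below do not depend on $\y$. Since $\hat\y-\p\in V$, the pseudoinverse of the restriction of $\A^T$ to
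$V$ provides $\w\in V$ with
\[
\A^T\w=\A^T(\hat\y-\p)\quad\text{and}\quad\|\w\|\le c_1\|\A^T(\hat\y-\p)\|.
\]
Let $\lambda:=\|\w\|/r$, so that $\w+\lambda\hat\y\in N$. Then the point\footnote{Averaging with a
relative interior point is a device that goes back at least to Robinson \cite{Rob75}. Here it replaces
the appeal in \cite{WP24} to bounded linear regularity \cite{BBL99}.}
\[
\bar\y:=\frac{\p+\w+\lambda\hat\y}{1+\lambda}
\]
lies in $N$ and satisfies $\A^T\bar\y=\A^T\hat\y$. By \eqref{solutions}, $\bar\y\in\Argmin d$. As
$\|\p\|\le\|\y\|$ and $\Omega$ is bounded, we have
$\|\bar\y-\p\|\le\|\w\|+\lambda\|\hat\y-\p\|\le c_2\|\w\|$. Therefore
\[
\dist(\y,\Argmin d)\le\|\y-\p\|+c_1c_2\big(\|\A^T(\y-\hat\y)\|+\|\A\|\,\|\y-\p\|\big).
\]
Write $e:=d(\y)-d^*\le\eta$. Identity \eqref{gap} and Lemma~\ref{lem:support}, applied to $D$ at
$\A x^*$, give
\[
\|\y-\p\|\le\kappa e^{1-\theta}\quad\text{and}\quad
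\|\A^T(\y-\hat\y)\|\le\sqrt{2e}\le\sqrt2\,\eta^{\theta-1/2}e^{1-\theta}.
\]
This proves \eqref{growth}.

Finally, \eqref{KL} follows from \eqref{growth}, because
$d(\y)-d^*\le\|\bm\xi\|\dist(\y,\Argmin d)$ for every $\bm\xi\in\partial d(\y)$ by the subgradient
inequality.
\end{proof}

\section{Convergence rate analysis}\label{sec5}

\begin{theorem}[Convergence rates]\label{thm:rate}
Suppose that Assumption~\ref{assumption} holds, and let $\{x^t\}$ and $\{\y^t\}$ be generated by
Algorithm~\ref{alg}. Then $x^t\to x^*$, and $\{\y^t\}$ converges to some $\y^*\in\Argmin d$, at the
following rates.
\begin{enumerate}[{\rm (i)}]
\item If $\alpha=1$, there exist $a_1>0$ and $a_0\in(0,1)$ such that, for all $t\ge0$,
\[
\|x^t-x^*\|\le a_1a_0^t,\qquad d(\y^t)-d^*\le a_1a_0^{2t},\qquad\|\y^t-\y^*\|\le a_1a_0^t.
\]
\item If $\alpha\in(0,1)$, there exists $a_1>0$ such that, for all $t\ge1$,
\[
\|x^t-x^*\|\le a_1t^{-\frac{1+\alpha}{2(1-\alpha)}},\qquad
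d(\y^t)-d^*\le a_1t^{-\frac{1+\alpha}{1-\alpha}},\qquad
\|\y^t-\y^*\|\le a_1t^{-\frac{\alpha}{1-\alpha}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_t:=d(\y^t)-d^*$. By \eqref{descent}, $\{e_t\}$ is nonincreasing, so \eqref{KL} with
$\eta=e_0+1$ applies to every iterate. Chaining \eqref{KL}, \eqref{subgrad} and \eqref{descent}, we
obtain, with $\mu:=a/(bc)^2$,
\begin{equation}\label{recursion}
e_{t+1}+\mu e_{t+1}^{2\theta}\le e_t\quad\text{for all }t\ge0.
\end{equation}
It suffices to show that $e_t$ and $\Lambda_t:=\sum_{k\ge t}\|\y^{k+1}-\y^k\|$ obey the second and
third bounds, respectively, in (i) or (ii). Indeed, $\|x^t-x^*\|\le\sqrt{2e_t}$ by \eqref{primal}.
Moreover, $\{\y^t\}$ then has a limit $\y^*$ with $\|\y^t-\y^*\|\le\Lambda_t$, and $\y^*$ minimizes $d$
by lower semicontinuity.

\textbf{Case 1}: $\alpha=1$. Here $2\theta=1$, and \eqref{recursion} gives $e_t\le e_0a_0^{2t}$ with
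$a_0:=(1+\mu)^{-1/2}$. By \eqref{descent}, $\Lambda_t\le\sum_{k\ge t}\sqrt{e_k/a}=O(a_0^t)$.

\textbf{Case 2}: $\alpha\in(0,1)$. Let $\beta:=\frac{1+\alpha}{1-\alpha}$, so that
$2\theta=1+\frac1\beta$. Choose $M\ge e_1$ with $\mu M^{1/\beta}\ge\beta2^{\beta+1}$, and put
$\bar e_t:=Mt^{-\beta}$ for $t\ge1$. Then
\[
\bar e_t-\bar e_{t+1}\le\beta Mt^{-\beta-1}\le\beta2^{\beta+1}M(t+1)^{-\beta-1}
\le\mu\bar e_{t+1}^{\,2\theta}.
\]
Since $s\mapsto s+\mu s^{2\theta}$ is strictly increasing on $\R_+$, this and \eqref{recursion} give
$e_t\le\bar e_t$ for all $t\ge1$ by induction. By the Cauchy-Schwarz inequality and \eqref{descent},
\[
\sum_{k=t}^{2t-1}\|\y^{k+1}-\y^k\|\le\sqrt{te_t/a}\le\sqrt{M/a}\;t^{-\frac\alpha{1-\alpha}}.
\]
Adding these estimates for $t,2t,4t,\ldots$ gives $\Lambda_t=O(t^{-\frac\alpha{1-\alpha}})$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} implies every assertion of \cite[Theorem~5.3]{WP24}. Indeed,
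$\dist(\y^t,\Argmin d)\le\|\y^t-\y^*\|$. For $\alpha<1$, the exponents stated there are
$\frac{1-\theta}{2\theta-1}=\frac\alpha{1-\alpha}$ for the dual gap and
$\frac\alpha2\cdot\frac{1-\theta}{2\theta-1}=\frac{\alpha^2}{2(1-\alpha)}$ for the two distances, and
ours are strictly larger. Our dual exponents are the usual ones for KL exponent $\theta$. Wang and Pong
pointed out in \cite[Remark~5.4]{WP24} that their rate for the gap differs from the usual one, which is
available when $\{\y^t\}$ is bounded.
\end{remark}

We end by showing that the two dual exponents in Theorem~\ref{thm:rate}(ii) cannot be increased. We do
not claim this for the primal exponent.

\begin{example}[Tightness of the dual rates]
Let $\alpha\in(0,1)$, $n=\ell=1$, $\bar v=1$, $A_1=[1\ \ 0]^T$ and
\[
C_1:=\{(r,s)\in\R^2:\ r+\phi(s)\le0\},\quad\text{where }\phi(s):=s+\frac{|s|^{1+\alpha}}{1+\alpha}.
\]
This closed convex set is $C^{1,\alpha}$-cone reducible at each of its points: use $\Xi(r,s)=r+\phi(s)$
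and $K=-\R_+$ at boundary points, and the map into the zero space at interior points. The feasible set
is $(-\infty,0]$, so $x^*=0$ and $\bar v-x^*\in\ri\R_+$. Also, $(-1,0)\in\Range(A_1)$ is interior to
$C_1$. Thus Assumption~\ref{assumption} holds, and $\Argmin d=\{(1,1)\}$ by \eqref{solutions}.

Write $\y^t=(p_t,q_t)$. Since $\gamma_1=1$ and $x^t=1-p_t$, the algorithm projects the point $(1,q_t)$.
This point is outside $C_1$ because $\phi>-1$. Its projection is therefore a boundary point
$(-\phi(s_t),s_t)$, and $\y^{t+1}=(1+\phi(s_t),\,q_t-s_t)$ is a multiple of the normal vector
$(1,\phi'(s_t))$. Hence
\[
q_{t+1}=q_t-s_t=(1+\phi(s_t))\big(1+\operatorname{sgn}(s_t)|s_t|^\alpha\big).
\]
Suppose that $q_t\in[0,1)$, as is the case for $t=0$. Then $s_t\in(-1,0)$, since $s_t\ge0$ would force
$q_t\ge1$ and $s_t\le-1$ would force $q_t\le-1$. So $\phi(s_t)<0$ and
$0<q_{t+1}\le1-|s_t|^\alpha<1$. By induction, the numbers $\omega_t:=1-q_t$ are positive and satisfy
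\[
\omega_t=\omega_{t+1}+|s_t|\le\omega_{t+1}(1+\omega_{t+1}^\nu),\quad\text{where }
\nu:=\frac{1-\alpha}\alpha.
\]
As $(1+u)^{-\nu}\ge1-\nu u$ for $u\ge0$, we get $\omega_{t+1}^{-\nu}\le\omega_t^{-\nu}+\nu$. Since
$\omega_0=1$,
\[
\dist(\y^t,\Argmin d)\ge\omega_t\ge(1+\nu t)^{-\frac\alpha{1-\alpha}}.
\]
By \eqref{growth}, $d(\y^t)-d^*$ is then at least a positive multiple of
$(1+\nu t)^{-\frac{1+\alpha}{1-\alpha}}$.
\end{example}

\end{document}
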